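# Random Decoding Order Gives the Best Worst-Case Welfare, up to a Constant, in Gaussian Uplinks with Private Convex Power Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian uplink with any number of antennas, carriers or chips. Each user maximizes its rate minus a private convex transmission cost, and silence is free. We ask how much of the cooperative welfare a base station can secure. Up to a universal constant, the answer depends only on the *load* $\sigma$ of the channel, which tends to $1+\alpha$ in the dense spread-spectrum model with $\alpha$ users per chip. Single-user decoding, and every deterministic decoding order chosen without knowing the costs, lose a factor of at least $\sigma/4$ in the worst case. We prove that perfect MMSE successive cancellation in a uniformly random, announced order loses at most a factor $(1+\sqrt{4+\ln\sigma})^2$ in expectation, at every signal-to-noise ratio. Conversely, on every channel there is a distribution of independent costs under which every Bayes–Nash equilibrium of every protocol without monetary transfers loses at least a factor $(\ln\sigma)/5$. The worst-case guarantee of the random order is therefore within a factor $16.5$ of the best possible on each channel, and within $2.46+o(1)$ as $\sigma\to\infty$.

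## I. Introduction

Uplink power control trades data rate against energy. A terminal that makes this trade for itself ignores the interference it causes, and much of the value of the channel can be lost. Non-orthogonal multiple access (NOMA) with successive interference cancellation (SIC) gives the base station a way to influence the terminals, because it chooses the decoding order.

Alpcan et al. [2] modelled CDMA power control as a game in which each user maximizes rate minus power cost. Wu, Wu, Huang and Shi [1] carried this model to NOMA in a dense network. They proved that the mean-field equilibrium exists and is unique when there are fewer users than chips, and compared its welfare with that of CDMA. They decode in descending order of channel gain and treat this order as a benchmark. Their work leaves open which order is best, and how far selfish users remain from what cooperation would achieve.

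Other work treats different objectives. When power is constrained but free, Yu et al. [3] and Lai and El Gamal [4] relate selfish water-filling to sum capacity. In that setting Belmega et al. [5], [6] studied a randomly drawn, publicly announced decoding order, together with the existence, uniqueness and sum rate of its equilibrium. Bonneau et al. [7] studied SIC for bits-per-joule utilities and found that descending gain order minimizes total power.

Logarithmic welfare ratios are known in economics. Moulin [9] showed that serial sharing of a scalar quadratic cost secures a fraction of order $1/\ln N$ of the efficient surplus; see also [10]. Crès and Moulin [8] compared random priority, the analogue of a random decoding order, with average-cost pricing for a single good. Hartline and Roughgarden [11] and Ezra et al. [12] found logarithmic ratios for auctions whose payments are wasted. These results do not cover a vector channel. Nor is a lottery over priorities good in general: for one indivisible item it secures only $1/N$.

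A general answer for the uplink faces three difficulties:

1. Users choose covariance matrices, and these need not commute.
2. Strong interference changes the effective correlations between users, so weakly correlated signatures need not stay weakly coupled.
3. An optimality claim must cover every protocol, including scheduling, rate splitting and the exchange of reports.

The contributions of this paper are as follows. They assume convex costs, and the upper bounds assume perfect cancellation with an MMSE receiver.

1. We define the **load** $\sigma$ of a channel. On every channel, CDMA and every deterministic order have worst-case welfare ratio at least $\sigma/4$ (**Theorem 1**).
2. A **uniformly random order** has ratio at most $(1+\sqrt{4+\ln\sigma})^2$ (**Theorem 2**). This is the main result. The bound does not otherwise depend on the number of users, the dimension, the gains or the noise level.
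3. On **every** channel, no protocol without transfers has a ratio below $(\ln\sigma)/5$, even if it knows the distribution of the costs (**Theorem 3**).

We know of no earlier such bounds for vector channels with costly power. Two tools are borrowed. Lemma 2 is a duality-gap argument of the kind used in [3]. Theorem 3 uses Myerson's envelope argument [13] in the form used for wasted payments in [11]. The main new tool is a bound on the harm that two best-responding users do to each other (Lemma 4).

Sections II and III set up the channel and the game. Sections IV and V treat fixed and random orders. Section VI compares the random order with arbitrary protocols, Section VII gives exact values for the scalar channel, and Section VIII concludes.

### Notations

For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}AB$, $\|A\|$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Rates are in nats. Let $h(x)=x-1-\ln x$. Since $h(x)=\int_1^x (u-1)u^{-1}du$,

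$$h(x)\ge \frac{(1-x)^2}{2\max\{1,x\}},\qquad x>0. \tag{1}$$

For an $n\times n$ matrix $M$ with positive eigenvalues $\lambda_k$, put

$$D(M)=\operatorname{tr}M-n-\ln\det M=\sum_k h(\lambda_k).$$

From $D(LM)\ge0$ we get

$$\ln\det M\le\langle L,M\rangle-n-\ln\det L,\qquad L,M\succ0. \tag{2}$$

## II. Preliminaries on uplink wireless communication

### A. Gaussian channel

There are $N$ users, and the base station receives

$$y=\sum_{i=1}^N H_ix_i+w,\qquad w\sim\mathcal{CN}(0,I_n).$$

The matrices $H_i\ne0$ are arbitrary, fixed and known. The $n$ coordinates may be antennas, carriers or chips.

If user $i$ has input covariance $\Lambda_i$, its received covariance is $A_i=H_i\Lambda_iH_i^*$. This ranges over the cone

$$\mathcal K_i=\{A\succeq0:\ \operatorname{range}A\subset\operatorname{range}H_i\}.$$

Achievable rates satisfy [14]

$$R_i\le\ln\det(I+A_i),\qquad \sum_iR_i\le\ln\det\Big(I+\sum_iA_i\Big). \tag{3}$$

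### B. Base station

A user decoded by an MMSE receiver against noise-plus-interference covariance $Q$ obtains the rate $\ln\det(Q+A_i)-\ln\det Q$.

With *single-user decoding* (CDMA), $Q=I+\sum_{j\ne i}A_j$.

With *successive cancellation* (NOMA), the base station announces a permutation $\pi$. User $\pi(N)$ is decoded first and user $\pi(1)$ last. Cancellation is perfect, so user $\pi(k)$ faces $Q_{k-1}$, where

$$Q_0=I,\qquad Q_k=Q_{k-1}+A_{\pi(k)}.$$

The rates then attain the sum bound in (3).

### C. The load of a channel

**Definition 1.** The *load* $\sigma$ is the least constant such that

$$\Big\|\sum_iA_i\Big\|^2\le\sigma\sum_i\|A_i\|^2\qquad\text{for all }A_i\in\mathcal K_i. \tag{4}$$

The load depends only on the signal subspaces, and $1\le\sigma\le N$. It equals $1$ exactly when these subspaces are mutually orthogonal.

**Example 1.** Suppose each user has one unit signature $s_i$. By the Perron–Frobenius theorem, $\sigma$ is the largest eigenvalue of the matrix $\rho_{ij}=|s_i^*s_j|^2$. The dense model of [1] takes $\rho_{ij}=\alpha/N$ for $i\ne j$, so $\sigma=1+\alpha(N-1)/N\to1+\alpha$. With one antenna and no spreading, $\sigma=N$.

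**Example 2.** Suppose each user occupies a subset of the carriers. Applying Cauchy–Schwarz to each matrix entry shows that $\sigma$ is the largest number of users on one carrier.

## III. Problem formulation: power control with private costs

### A. The game model

User $i$ chooses $A_i\in\mathcal K_i$ and has utility $R_i-c_i(A_i)$. The base station does not know $c_i$.

**Assumption 1.** Each $c_i:\mathcal K_i\to[0,\infty]$ is convex and lower semicontinuous, $c_i(0)=0$, and $c_i(A)\to\infty$ as $\operatorname{tr}A\to\infty$.

A cost of this kind on $\Lambda_i$ induces one on $A_i$, by minimizing over the inputs that produce $A_i$. Infinite values encode power limits. The linear cost with a power cap used in [1] is included when the minimum power is zero.

### B. Solution concept and social welfare

The social welfare is the sum of the utilities. By (3), its cooperative optimum is

$$J^*=\max_{A_i\in\mathcal K_i}\Big\{\ln\det\Big(I+\sum_iA_i\Big)-\sum_ic_i(A_i)\Big\}.$$

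For $Q\succeq I$, define

$$V_i(Q)=\max_{A\in\mathcal K_i}\{\ln\det(Q+A)-\ln\det Q-c_i(A)\}.$$

The objective is strictly concave and upper semicontinuous, and $c_i$ grows at least linearly at infinity. Hence there is a unique maximizer $B_i(Q)$.

Under the order $\pi$, user $\pi(k)$ is affected only by $\pi(1),\dots,\pi(k-1)$. The game therefore has a unique Nash equilibrium, given recursively by $A_{\pi(k)}=B_{\pi(k)}(Q_{k-1})$. Its welfare is

$$J_\pi=\sum_kV_{\pi(k)}(Q_{k-1}).$$

**Definition 2.** With suprema over cost profiles satisfying Assumption 1 and $J^*>0$, set

$$\Gamma_\pi=\sup\frac{J^*}{J_\pi},\qquad \Gamma_{\rm rand}=\sup\frac{J^*}{\mathbb E_\pi J_\pi},$$

where $\pi$ is uniform in the second expression. Define $\Gamma_{\rm CDMA}$ in the same way, using the best Nash equilibrium under single-user decoding.

## IV. CDMA and NOMA with a fixed decoding order

### A. Analysis of the equilibrium

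For $Q\succeq I$, put

$$T(Q)=I-Q^{-1},\qquad Y_i(Q)=I-Q^{1/2}\big(Q+B_i(Q)\big)^{-1}Q^{1/2}.$$

The matrix $T(Q)\succeq0$ measures the interference already present, and $Y_i(Q)$ measures what user $i$ would add. With $X=Q^{-1/2}B_i(Q)Q^{-1/2}$ we have $Y_i(Q)=X(I+X)^{-1}$. Thus $0\preceq Y_i(Q)\prec I$, and the range of $Y_i(Q)$ lies in $Q^{-1/2}\operatorname{range}H_i$.

**Lemma 1.** Fix $Q\succeq I$ and omit it from $V_i,B_i,Y_i$. For every $A\in\mathcal K_i$,

$$-c_i(A)\le V_i-D(I-Y_i)-\langle(Q+B_i)^{-1},A\rangle. \tag{5}$$

In particular,

$$V_i\ge D(I-Y_i)\ge\tfrac12\|Y_i\|^2. \tag{6}$$

*Proof.* Optimality of $B_i$ and convexity of $c_i$ give

$$c_i(A)\ge c_i(B_i)+\langle(Q+B_i)^{-1},A-B_i\rangle.$$

Substitute $\langle(Q+B_i)^{-1},B_i\rangle=\operatorname{tr}Y_i$ and $c_i(B_i)=-\ln\det(I-Y_i)-V_i$ to get (5). Taking $A=0$ and using (1) gives (6). ∎

Along the equilibrium of an order $\pi$, define

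$$Z_k=\sum_{l\le k}\Big[V_{\pi(l)}(Q_{l-1})+\big\langle Y_{\pi(l)}(Q_{l-1}),T(Q_{l-1})\big\rangle\Big]. \tag{7}$$

The inner products in (7) are nonnegative. The next lemma shows that their total bounds the welfare loss.

**Lemma 2.** For every order, $Z_k\ge\frac12\|T(Q_k)\|^2$ for all $k$, and $Z_N\ge J^*$.

*Proof.* Abbreviate $V^l=V_{\pi(l)}(Q_{l-1})$ and $Y^l=Y_{\pi(l)}(Q_{l-1})$. Since $Q_l^{-1}=Q_{l-1}^{-1/2}(I-Y^l)Q_{l-1}^{-1/2}$,

$$D(Q_l^{-1})-D(Q_{l-1}^{-1})=D(I-Y^l)+\langle Y^l,T(Q_{l-1})\rangle.$$

Summing gives

$$Z_k=D(Q_k^{-1})+\sum_{l\le k}\big[V^l-D(I-Y^l)\big]. \tag{8}$$

The first claim now follows from (6) and (1).

For the second, take any $A_i\in\mathcal K_i$. By (2) with $L=Q_N^{-1}$,

$$\ln\det\Big(I+\sum_iA_i\Big)\le D(Q_N^{-1})+\sum_i\langle Q_N^{-1},A_i\rangle.$$

Add (5) for each user $\pi(l)$ at $Q_{l-1}$, and use (8). The welfare of $(A_i)$ is then at most

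$$Z_N+\sum_l\langle Q_N^{-1}-Q_l^{-1},A_{\pi(l)}\rangle\le Z_N,$$

because $Q_l\preceq Q_N$. ∎

The matrix $Y_i(Q)$ need not lie in $\mathcal K_i$. The following lemma lets us apply (4) nonetheless.

**Lemma 3.** Let $Q\succeq I$, and let $Y\succeq0$ have range in $Q^{-1/2}\operatorname{range}H_i$. There is $\tilde Y\in\mathcal K_i$ with $\|\tilde Y\|=\|Y\|$ and $\langle Y,T(Q)\rangle\le\langle\tilde Y,T(Q)\rangle$.

*Proof.* Let the columns of $U$ be an orthonormal basis of $\operatorname{range}H_i$, and put $G=U^*Q^{-1}U$. The columns of $W=Q^{-1/2}UG^{-1/2}$ are an orthonormal basis of $Q^{-1/2}\operatorname{range}H_i$. Write $Y=WY_0W^*$ with $Y_0\succeq0$, and set $\tilde Y=UY_0U^*$. Since $UU^*\preceq I$,

$$W^*Q^{-1}W=G^{-1/2}U^*Q^{-2}UG^{-1/2}\succeq G=U^*Q^{-1}U.$$

Hence $W^*T(Q)W\preceq U^*T(Q)U$. Take the inner product with $Y_0$. ∎

### B. Worst-case welfare

Our lower bounds use one family of costs. Choose $E_i\in\mathcal K_i$ attaining equality in (4), normalized so that $\sum_i\|E_i\|^2=1$. Put $e_i=\|E_i\|^2$ and $r_{ij}=\langle E_i,E_j\rangle\ge0$. Stationarity under rescaling of each $E_i$ gives

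$$\sum_jr_{ij}=\sigma e_i. \tag{9}$$

For $0<\delta\le1/\sigma$ and a *type* $\tau_i\in[0,\sigma]$, let

$$c_i(\delta\xi E_i)=\delta\xi\operatorname{tr}E_i-\delta^2\tau_ie_i\xi\quad(0\le\xi\le1),\qquad c_i=\infty\text{ elsewhere}. \tag{10}$$

This is a linear cost with a cap. It satisfies Assumption 1, since $\operatorname{tr}E_i\ge\|E_i\|\ge e_i$. Users with $E_i=0$ are silent and can be ignored.

If $A_i=\delta\xi_iE_i$ and $S=\sum_i\xi_iE_i$, Taylor expansion gives, uniformly in $\xi$ and $\tau$,

$$\ln\det\Big(I+\sum_iA_i\Big)-\sum_ic_i(A_i)=\delta^2\Big[\sum_i\tau_ie_i\xi_i-\tfrac12\|S\|^2\Big]+O(\delta^3). \tag{11}$$

**Theorem 1.** For every channel and every order $\pi$,

$$\Gamma_{\rm CDMA}\ge\sigma,\qquad \frac{(\sigma+1)^2}{4\sigma}\le\Gamma_\pi\le2\sigma+1.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The receiver in [1] is a matched filter. Without spreading it coincides with ours. With spreading its rates agree with ours to second order at low power, so the lower bounds of Theorem 1 hold for it too. The upper bounds in this paper are for the MMSE receiver only.

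## V. NOMA with a random decoding order

### A. The protocol

**Algorithm 1 (Random-order power control).**

1. Draw $\pi$ uniformly and announce it.
2. For $k=1,\dots,N$, tell user $\pi(k)$ the covariance $Q_{k-1}$, and let it choose $A_{\pi(k)}$.
3. Decode in the order $\pi(N),\dots,\pi(1)$.

Responding to $Q$ with $B_i(Q)$ is a dominant strategy. No user reports a cost, and no price is charged. Costs and power limits apply separately to each draw of $\pi$.

### B. Analysis of the equilibrium welfare

The key fact is that two users who want the same signal dimensions must, between them, reduce each other's attainable utility.

**Lemma 4 (Mutual harm).** Let $Q\succeq I$ and $i\ne j$, with $B_i,B_j,Y_i,Y_j$ evaluated at $Q$. Then

$$\big[V_i(Q)-V_i(Q+B_j)\big]+\big[V_j(Q)-V_j(Q+B_i)\big]\ge\langle Y_i,Y_j\rangle.$$

The proof rests on a matrix inequality, proved in Appendix B.

**Lemma 5.** If $0\prec P_1,P_2\preceq I$, there is $L\succ0$ with $L\preceq P_1$, $L\preceq P_2$ and

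$$D(P_1)+D(P_2)-D(LP_1^{-1})-D(LP_2^{-1})\ge\langle I-P_1,I-P_2\rangle.$$

*Proof of Lemma 4.* Apply Lemma 5 to $P_i=I-Y_i$ and $P_j=I-Y_j$. Note that $Q+B_j=Q^{1/2}P_j^{-1}Q^{1/2}$, and likewise for $i$.

Let $A\in\mathcal K_i$ and $X=Q^{-1/2}AQ^{-1/2}$. By (2), the rate of $A$ against $Q+B_j$ is

$$\ln\det(P_j^{-1}+X)+\ln\det P_j\le D(LP_j^{-1})+\langle L,X\rangle.$$

By (5),

$$-c_i(A)\le V_i(Q)-D(P_i)-\langle P_i,X\rangle.$$

Add these two inequalities, use $L\preceq P_i$, and maximize over $A$. This gives

$$V_i(Q)-V_i(Q+B_j)\ge D(P_i)-D(LP_j^{-1}).$$

Add the same bound with $i$ and $j$ exchanged, and apply Lemma 5. ∎

**Theorem 2 (Random order loses only a logarithm of the load).** For every channel and all costs satisfying Assumption 1,

$$J^*\le\big(1+\sqrt{4+\ln\sigma}\big)^2\,\mathbb E_\pi J_\pi.$$

In particular, $\Gamma_{\rm rand}\le9+\frac32\ln\sigma$.

*Proof.* **Step 1: a clock for each user.** Give the users independent exponential clocks of rate one, and let $\pi$ list them in the order in which their clocks ring. This order is uniform. A user chooses its covariance when its clock rings.

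At time $t$, let $\mathcal W$ be the set of users still waiting and let $k=N-|\mathcal W|$. Write $Q=Q_k$, $T=T(Q)$ and $M=\sum_{i\in\mathcal W}Y_i(Q)$. Define

$$\phi(t)=\mathbb E\sum_{i\in\mathcal W}V_i(Q),\qquad w(t)=\mathbb E\sum_{l\le k}V_{\pi(l)}(Q_{l-1}),\qquad z(t)=\mathbb EZ_k.$$

The list of users whose clocks have rung is a finite Markov chain, in which each waiting user is appended at rate one. The three functions are therefore smooth, and

$$w'=\phi,\qquad z'=\phi+\mathbb E\langle M,T\rangle. \tag{12}$$

Put $J=\mathbb E_\pi J_\pi=w(\infty)=\int_0^\infty\phi\,dt$. By (7) and Lemma 2,

$$z\ge w,\qquad \mathbb E\|T\|^2\le2z,\qquad z(\infty)\ge J^*. \tag{13}$$

If $\phi(0)=0$, then (6) shows that all users stay silent, so $Z_N=0$ and $J^*=0$. We may thus assume $w(t)>0$ for $t>0$.

**Step 2: decay of the waiting users' utility.** When the clock of $j$ rings, $j$ leaves $\mathcal W$ and $Q$ becomes $Q+B_j(Q)$. Hence

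$$-\phi'=\mathbb E\sum_{j\in\mathcal W}\Big(V_j(Q)+\sum_{i\in\mathcal W\setminus\{j\}}\big[V_i(Q)-V_i(Q+B_j)\big]\Big).$$

Group the double sum into unordered pairs and apply Lemma 4:

$$-\phi'\ge\mathbb E\Big[\sum_{j\in\mathcal W}V_j(Q)+\sum_{\{i,j\}\subset\mathcal W,\ i\ne j}\langle Y_i,Y_j\rangle\Big].$$

The inner products are nonnegative, and $V_j\ge\frac12\|Y_j\|^2$ by (6). Therefore

$$-\phi'\ge\phi,\qquad -\phi'\ge\tfrac12\mathbb E\|M\|^2. \tag{14}$$

**Step 3: two bounds on the rate of loss.** By Cauchy–Schwarz, (13) and (14),

$$\mathbb E\langle M,T\rangle\le2\sqrt{-\phi'\,z}.$$

By Lemma 3, (4) and (6), we also have

$$\langle M,T\rangle\le\Big\langle\sum_{i\in\mathcal W}\tilde Y_i,T\Big\rangle\le\Big(2\sigma\sum_{i\in\mathcal W}V_i(Q)\Big)^{1/2}\|T\|.$$

Taking expectations gives $\mathbb E\langle M,T\rangle\le2\sqrt{\sigma\phi z}$.

Set $a=\sqrt{\min\{-\phi',\sigma\phi\}}$. Then (12) yields $z'\le w'+2a\sqrt z$. Since $z\ge w$, this implies $(\sqrt z)'\le(\sqrt w)'+a$. Integrating from $z(0)=w(0)=0$,

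$$\sqrt{J^*}\le\sqrt J+\int_0^\infty a\,dt. \tag{15}$$

**Step 4: a weighted Cauchy–Schwarz inequality.** Let $\mu(t)$ solve the differential equation in the following table, with $\mu(0)=0$. The table also defines a weight $\omega(t)$.

| Range | $\mu'$ | $\omega$ |
|---|---|---|
| $0\le\mu\le1/\sigma$ | $(1+\sigma\mu)/2$ | $(1+\sigma\mu)/(2\sigma)$ |
| $1/\sigma\le\mu\le1$ | $1$ | $\mu$ |
| $\mu\ge1$ | $(1+\mu)/2$ | $(1+\mu)/2$ |

We have $\mu=O(e^{t/2})$, while $\phi=O(e^{-t})$ by (14). Integration by parts therefore gives

$$J=\int_0^\infty\big[\mu\,(-\phi')+(1-\mu')\phi\big]dt.$$

In the first two ranges $\mu'\le1$, so the integrand is at least $\big(\mu+(1-\mu')/\sigma\big)a^2=\omega a^2$. In the third range $\mu'\ge1$ and $\phi\le-\phi'$, so the integrand is at least $(\mu+1-\mu')(-\phi')\ge\omega a^2$. Thus $\int_0^\infty\omega a^2dt\le J$.

Changing variables from $t$ to $\mu$,

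$$\int_0^\infty\frac{dt}{\omega}=\int_0^{1/\sigma}\frac{4\sigma\,d\mu}{(1+\sigma\mu)^2}+\int_{1/\sigma}^1\frac{d\mu}{\mu}+\int_1^\infty\frac{4\,d\mu}{(1+\mu)^2}=4+\ln\sigma.$$

Hence $\int_0^\infty a\,dt\le\sqrt{(4+\ln\sigma)J}$, and (15) proves the first claim. The second follows from $2\sqrt{4+x}\le4+x/2$. ∎

**Remark 2.** If the pairs $(H_i,c_i)$ are i.i.d., as in mean-field models, decoding by user index has the same expected welfare as a random order. It is then enough for the order to ignore the channel gains.

## VI. Social welfare comparison with arbitrary protocols

A base station could do much more than draw an order. It could collect reports, schedule users, split rates, or adapt the order to the received powers. We show that such measures improve the worst case by at most a constant factor.

**Definition 3.** A *protocol* is any game among the users, with arbitrary messages, rounds and randomization, whose outcome consists of covariances $A_i\in\mathcal K_i$ and rates $R_i$ satisfying (3). User $i$ receives $R_i-c_i(A_i)$. The rules may depend on the channel and on the distribution of the costs, but not on the realized costs.

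Time sharing is included by treating the slot as random. Define

$$\Gamma_{\rm opt}=\sup\ \inf\ \frac{\mathbb EJ^*}{J}.$$

The supremum is over distributions of independent private costs satisfying Assumption 1, with $0<\mathbb EJ^*<\infty$. The infimum is over all protocols and all their Bayes–Nash equilibria. Here $J$ is the expected equilibrium welfare, and the ratio is $\infty$ if $J\le0$. The designer may thus tailor the protocol to the distribution and select the equilibrium.

**Theorem 3 (No protocol avoids the logarithm).** Take any channel and any real $k$ with $0<k<\sigma$. There is a distribution of independent costs of the form (10), with $\mathbb EJ^*>0$, such that every Bayes–Nash equilibrium of every protocol satisfies

$$\mathbb EJ^*\ge0.407\,\frac{k}{k+1}\,\ln\frac{\sigma}{k}\cdot J.$$

*Proof.* Put $p=k/\sigma$ and $m=\frac45\ln(1/p)$. Use the costs (10) with i.i.d. types satisfying

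$$\mathbb P(\tau_i>x)=(1-x)^m,\qquad 0\le x\le1.$$

Fix a protocol and an equilibrium. We may assume $J>-\infty$, so that $A_i=\delta\xi_iE_i$ with $\xi_i\in[0,1]$ almost surely.

**Step 1: incentives.** Fix the equilibrium strategies of the other users. Let $U_i(x)$ be the supremum of the expected utilities available to user $i$ with type $x$.

By independence, each strategy with finite expected utility gives an affine function of $x$. Its slope is $\delta^2e_i\mathbb E\xi_i\in[0,\delta^2e_i]$. Its intercept is $\mathbb E[R_i-\operatorname{tr}A_i]$, which is nonpositive by (3).

Hence $U_i$ is convex and Lipschitz, and $U_i(0)\le0$. The equilibrium strategy attains the supremum, so $U_i'(x)=\delta^2e_i\mathbb E[\xi_i\mid\tau_i=x]$ for almost every $x$. The density of $\tau_i$ is $m(1-x)^{m-1}$, and therefore

$$\mathbb EU_i(\tau_i)\le\int_0^1U_i'(x)(1-x)^mdx=\frac{\delta^2e_i}{m}\mathbb E[\xi_i(1-\tau_i)].$$

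Summing over $i$,

$$mJ\le\delta^2\,\mathbb E\sum_ie_i\xi_i(1-\tau_i). \tag{16}$$

**Step 2: capacity.** By (3) and (11),

$$J\le\delta^2\,\mathbb E\Big[\sum_i\tau_ie_i\xi_i-\tfrac12\|S\|^2\Big]+O(\delta^3). \tag{17}$$

By (9) and $\|\sum_jE_j\|=\sqrt\sigma$,

$$\sum_ie_i\xi_i=\frac1\sigma\Big\langle S,\sum_jE_j\Big\rangle\le\frac{\|S\|}{\sqrt\sigma}.$$

Adding (16) and (17) eliminates the types:

$$(m+1)J\le\delta^2\,\mathbb E\Big[\frac{\|S\|}{\sqrt\sigma}-\frac{\|S\|^2}{2}\Big]+O(\delta^3)\le\frac{\delta^2}{2\sigma}+O(\delta^3). \tag{18}$$

The error term does not depend on the protocol.

**Step 3: cooperation.** Let $x=1-p^{1/m}=1-e^{-5/4}$, so that $\mathbb P(\tau_i>x)=p$. A planner who sees the types can choose $\xi_i=\xi\,\mathbf 1\{\tau_i>x\}$ with $\xi=x/(1+k)$. Then

$$\mathbb E\|S\|^2=\xi^2\big(p+p^2(\sigma-1)\big)\le\xi^2p(1+k).$$

By (11),

$$\mathbb EJ^*\ge\frac{\delta^2px^2}{2(1+k)}+O(\delta^3). \tag{19}$$

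As $\delta\to0$, the ratio of the lower bound (19) to the upper bound on $J$ from (18) tends to $(m+1)x^2k/(k+1)$. Since $\frac45(1-e^{-5/4})^2>0.407$, any sufficiently small $\delta$ proves the theorem. ∎

**Corollary 1.** On every channel,

$$\max\{1,\tfrac15\ln\sigma\}\le\Gamma_{\rm opt}\le\Gamma_{\rm rand}\le9+\tfrac32\ln\sigma\le16.5\,\Gamma_{\rm opt}.$$

As $\sigma\to\infty$, uniformly over channels,

$$(0.407-o(1))\ln\sigma\le\Gamma_{\rm opt}\le\Gamma_{\rm rand}\le(1+o(1))\ln\sigma.$$

In particular, $\Gamma_{\rm rand}\le(2.46+o(1))\Gamma_{\rm opt}$.

*Proof.* Algorithm 1 is a protocol, and no protocol has welfare above $J^*$. Apply Theorem 2, and for $\sigma>1$ apply Theorem 3 with $k=1$ and with $k=\ln\sigma$. ∎

For the dense signatures of Example 1, the best worst-case ratio is thus of order $1+\ln(1+\alpha)$, for any number $N\ge2$ of users. Every deterministic order has a ratio of order $1+\alpha$.

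**Remark 3.** Theorem 3 still holds if the base station may levy nonnegative charges that count as lost welfare, because rates net of charges satisfy (3). It does not cover protocols that pay users, or that count revenue as welfare.

## VII. Exact values for the scalar channel

The additive constants in Theorem 2 are conservative. For the unspread channel with linear costs, the worst cases can be computed exactly.

**Proposition 1.** Let $n=1$. Let user $i$ have power gain $\theta_i>0$ and pay a common price $\beta>0$ per unit of transmit power, with no cap. Take the supremum over the gains of the ratio of $J^*$ to the expected equilibrium welfare. This supremum is $N$ for decoding in descending order of gain. For a uniformly random order it is

$$\kappa_N=1+\frac13+\dots+\frac1{2N-1}.$$

*Proof.* See Appendix C. ∎

| $N$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Descending gain | 2 | 10 | 100 | 1000 |
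| Random order | 1.33 | 2.13 | 3.28 | 4.44 |

*Table I. Worst-case ratio of cooperative to equilibrium welfare in Proposition 1.*

At low power, the calculation for the random order reduces to that for serial sharing of a quadratic cost, which Moulin analysed [9]. We claim no novelty for the constant $\kappa_N$ itself.

## VIII. Conclusion

For every Gaussian uplink we have determined, up to a universal constant, the worst-case fraction of the cooperative welfare that can be secured without transfers when convex costs are private. It is $1/(1+\ln\sigma)$. MMSE cancellation in a uniformly random announced order attains it, whereas CDMA and deterministic orders secure at most a fraction of order $1/\sigma$.

These are worst-case statements, and a tailored order can do better on a particular population. The leading constants remain open: for large loads, both $\Gamma_{\rm opt}/\ln\sigma$ and $\Gamma_{\rm rand}/\ln\sigma$ lie between $0.407-o(1)$ and $1+o(1)$.

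## Appendix A. Proof of Theorem 1

**Upper bound.** Use the notation $Y^l$ from Lemma 2. Write $B^l=Q_l-Q_{l-1}$ and $T_l=T(Q_l)$. By (6), $\sum_l\|Y^l\|^2\le2J_\pi$. Lemma 3, the relation $T_{l-1}\preceq T_N$ and (4) give

$$Z_N-J_\pi\le\sum_l\langle\tilde Y^l,T_N\rangle\le\sqrt{2\sigma J_\pi}\,\|T_N\|.$$

Next, $T_N=\sum_l\hat Y^l$, where $\hat Y^l=Q_N^{-1/2}B^lQ_N^{-1/2}$. The matrices $\hat Y^l$ and $Y^l$ have the same eigenvalues as $(B^l)^{1/2}Q_N^{-1}(B^l)^{1/2}$ and $(B^l)^{1/2}Q_l^{-1}(B^l)^{1/2}$ respectively. Hence $\|\hat Y^l\|\le\|Y^l\|$. Lemma 3 at $Q_N$ and (4) now give

$$\|T_N\|^2=\sum_l\langle\hat Y^l,T_N\rangle\le\sqrt{2\sigma J_\pi}\,\|T_N\|.$$

Combining the two displays with Lemma 2 gives $J^*\le Z_N\le(1+2\sigma)J_\pi$.

**Lower bounds.** Let $\mathcal S_i$ be the set of users that interfere with $i$. It consists of all other users under CDMA, and of the predecessors of $i$ in $\pi$ under NOMA. Use the costs (10) with

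$$\tau_ie_i=e_i+\sum_{j\in\mathcal S_i}r_{ij}.$$

Then $\tau_i\le\sigma$ by (9). The utility of user $i$ is

$$\delta^2\Big[e_i\big(\xi_i-\tfrac12\xi_i^2\big)+\xi_i\sum_{j\in\mathcal S_i}r_{ij}(1-\xi_j)\Big]+O(\delta^3).$$

Switching to $\xi_i=1$ raises the bracket by at least $e_i(1-\xi_i)^2/2$. So $\xi_i\to1$ as $\delta\to0$, uniformly over equilibria, for every $i$ with $e_i>0$. The equilibrium welfare is therefore $\delta^2/2+o(\delta^2)$.

Put $b=\sum_i\tau_ie_i$. By (9), $b=\sigma$ under CDMA and $b=(\sigma+1)/2$ under NOMA. Taking all $\xi_i=b/\sigma\le1$ in (11) gives $J^*\ge\delta^2b^2/(2\sigma)+O(\delta^3)$. The ratio is thus at least $b^2/\sigma-o(1)$, which proves both bounds. ∎

## Appendix B. Proof of Lemma 5

Diagonalize the two matrices simultaneously by congruence: $P_1=S\Delta_1S^*$ and $P_2=S\Delta_2S^*$, with $S$ invertible and $\Delta_1,\Delta_2$ positive diagonal. Rescale the columns of $S$ so that, in each diagonal position, the larger of the two entries equals $1$.

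Put $K=SS^*$. The polar decomposition of $S$ gives

$$P_r=K^{1/2}(I-F_r)K^{1/2},\qquad 0\preceq F_r\prec I\quad(r=1,2),\qquad F_1F_2=F_2F_1=0.$$

Define

$$L=K^{1/2}(I-F_1-F_2)K^{1/2}.$$

Since $I-F_1-F_2=(I-F_1)(I-F_2)$, we have $0\prec L\preceq P_1,P_2$. Moreover, $LP_2^{-1}$ is similar to $I-F_1$, and $LP_1^{-1}$ is similar to $I-F_2$.

Let $C=I-K$, which may be indefinite. Direct expansion gives

$$D(P_r)=D(K)+D(I-F_r)+\langle C,F_r\rangle.$$

The left side of the claimed inequality therefore equals

$$2D(K)+\langle C,F_1+F_2\rangle.$$

Since $I-P_r=C+K^{1/2}F_rK^{1/2}$, the right side equals

$$\operatorname{tr}C^2+\langle CK,F_1+F_2\rangle+\operatorname{tr}(F_1KF_2K).$$

Because $F_1F_2=F_2F_1=0$, the last term is $\operatorname{tr}(F_1CF_2C)$. This is at most $\langle C^2,F_1\rangle$, since $CF_1C\succeq0$ and $F_2\preceq I$. By symmetry it is also at most $\langle C^2,F_2\rangle$. Using $C-CK=C^2$, the left side minus the right side is therefore at least

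$$2D(K)-\operatorname{tr}C^2+\tfrac12\langle C^2,F_1+F_2\rangle. \tag{20}$$

Finally, $P_r\preceq I$ gives $F_r\succeq I-K^{-1}$, and also $F_r\succeq0$. If $v$ is a unit eigenvector of $K$ with eigenvalue $\lambda$, then

$$v^*F_rv\ge1-\frac1{\max\{1,\lambda\}}.$$

Evaluating (20) in an eigenbasis of $K$ shows that it is at least

$$\sum_\lambda\Big[2h(\lambda)-\frac{(1-\lambda)^2}{\max\{1,\lambda\}}\Big],$$

which is nonnegative by (1). ∎

## Appendix C. Proof of Proposition 1

Put $\ell_i=\ln(\theta_i/\beta)$ and $\ell=\max_i\ell_i$. We may assume $\ell>0$, since otherwise $J^*=0$.

A user facing $Q=e^u$ is silent if $\ell_i\le u$. Otherwise it raises $Q$ to $e^{\ell_i}$ and earns

$$h(e^{u-\ell_i})=\tfrac12\iint_{(u,\ell_i)^2}e^{-|x-y|}\,dx\,dy.$$

The intervals $(u,\ell_i)$ of the active users partition $(0,\ell)$, up to endpoints. The planner uses only the strongest user, so $J^*$ is the same integral over $(0,\ell)^2$.

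**Descending gain.** The kernel $e^{-|x-y|}$ is positive semidefinite, and there are at most $N$ intervals. Cauchy–Schwarz gives $J^*\le NJ_\pi$. For $\ell_i=i\varepsilon$, the ratio is $h(e^{-N\varepsilon})/(Nh(e^{-\varepsilon}))$, which tends to $N$ as $\varepsilon\to0$.

**Random order.** Let $\nu(x)=\#\{i:\ell_i>x\}$. Two points $x<y$ lie in one interval exactly when the first user in $\pi$ with $\ell_i>x$ also has $\ell_i>y$. This has probability $\nu(y)/\nu(x)$. With $g_{jk}=\min\{j,k\}/\max\{j,k\}$, we get

$$\mathbb E_\pi J_\pi=\tfrac12\iint_{(0,\ell)^2}e^{-|x-y|}\,g_{\nu(x)\nu(y)}\,dx\,dy.$$

For $u\in\mathbb R^N$, put $v_l=\sum_{k\ge l}u_k/k$. Then $\sum_lv_l=\sum_ku_k$. Since $g_{jk}=\min\{j,k\}^2/(jk)$, Cauchy–Schwarz gives

$$\sum_{j,k}g_{jk}u_ju_k=\sum_{l=1}^N(2l-1)v_l^2\ge\frac1{\kappa_N}\Big(\sum_ku_k\Big)^2. \tag{21}$$

Thus the matrix $(g_{jk}-1/\kappa_N)$ is positive semidefinite. A product of positive semidefinite kernels is positive semidefinite, so $\mathbb E_\pi J_\pi\ge J^*/\kappa_N$.

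Equality holds in (21) for $v_l=1/(2l-1)$, and the corresponding $u_k$ are positive. Choose the gains so that $\{x>0:\nu(x)=k\}$ has length $\varepsilon u_k$. The ratio then tends to $\kappa_N$ as $\varepsilon\to0$. ∎
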